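# ICA WITH CUBIC SCORE ESTIMATES: A SHARP KURTOSIS CONDITION FOR TWO SOURCES, AND SUFFICIENT CONDITIONS FOR ANY NUMBER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Babaie-Zadeh, Bahmani and Jutten showed that mutual information descent with a linear-plus-cubic score estimate has no spurious attractor for two identically distributed sources. They left the case of different distributions open. We show that spurious attractors can then occur, and we determine exactly which pairs of kurtoses exclude them for all source distributions. For any number of sources with non-zero kurtoses of one sign, we prove that every non-separating equilibrium is unstable in two cases: identically distributed symmetric log-concave sources, and different sources whose cumulants obey an explicit bound independent of the dimension. The theorems assume whitened data, exact expectations, finite sixth moments and a well-defined score estimate.

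## 1. INTRODUCTION

Blind Source Separation (BSS) aims at recovering independent signals $\mathbf s=(s_1,\dots,s_N)^T$ from unknown mixtures of them. For linear instantaneous mixtures, whitening reduces the task to Independent Component Analysis (ICA) on the orthogonal group [2]. The outputs are $\mathbf y=W\mathbf s$ with $W$ orthogonal, and separation means that $W$ is a signed permutation.

A natural criterion is the Mutual Information (MI) of the outputs, but it can have non-separating local minima [3]. Its gradient involves the score functions of the outputs, which can be estimated by least squares on a fixed basis [4]. Babaie-Zadeh, Bahmani and Jutten [1] discovered that the basis $\{y,y^3\}$ removes the spurious minima when $N=2$ and both sources have the same distribution. For different distributions they had neither a proof nor a counterexample.

Related results concern fixed kurtosis criteria. Spurious optima are absent for the extraction of one source [5] and for the sum of two absolute kurtoses [6]. They are also absent for $\sum W_{ik}^4$ in every dimension, as conjectured in [7] and proved by Boumal [8] and Jin [9]. These results do not cover the algorithm of [1]. Its coefficients depend on the sixth moments of the current outputs, so for $N\ge3$ its Jacobian is in general not symmetric.

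We improve the theorem of [1] in two directions. Theorem 1 answers the two-source question by a necessary and sufficient condition on the kurtoses, with no assumption of symmetry. Theorem 2 excludes spurious stable equilibria for every $N$, for kurtoses of one sign and under explicit moment conditions that do not depend on $N$.

## 2. PRELIMINARY ISSUES

### 2.1 The algorithm

The sources have zero mean, unit variance and finite sixth moments. For such a variable $y$, let
$$\kappa(y)=Ey^4-3,\qquad \lambda(y)=Ey^6-(Ey^4)^2=E\{(y^3-yEy^4)^2\}.$$
We call $\kappa$ the kurtosis. In the least-squares score estimate on $\{y,y^3\}$, the coefficient of $y^3$ is $-\beta(y)$, where $\beta=\kappa/\lambda$ [1, Eq. (13)]. The linear term drops out of the gradient because the outputs are white. With $\beta_i=\beta(y_i)$, the algorithm is
$$W\leftarrow e^{\mu\Omega(W)}W,\qquad \Omega_{ij}=\beta_iE\{y_i^3y_j\}-\beta_jE\{y_j^3y_i\}.\tag{1}$$
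An *equilibrium* is a zero of $\Omega$.

For $N=2$, write $y_1=s_1\cos\theta-s_2\sin\theta$ and $y_2=s_1\sin\theta+s_2\cos\theta$. Then (1) is the algorithm of [1]:
$$\theta\leftarrow\theta-\mu\hat f(\theta),\qquad \hat f=\Omega_{12}.\tag{2}$$
The function $\hat f$ has period $\pi/2$. For small $\mu>0$, a zero attracts if $\hat f'>0$ and repels if $\hat f'<0$.

We call the sources *regular* if $\lambda(w^T\mathbf s)>0$ for all unit vectors $w$, that is, if (1) is defined everywhere. Now $\lambda(y)=0$ exactly when $y$ is supported on a set $\{0,\pm t\}$. Hence the sources are regular if none is two-valued or supported on such a set. (The symmetric three-valued laws must be excluded in [1] as well.)

### 2.2 Moments of an output

Let $\gamma_k,c_k,d_k$ be the cumulants of $s_k$ of orders 3, 4 and 6, and let $L_k=\lambda(s_k)$. For $y=w^T\mathbf s$ with $|w|=1$, additivity of cumulants gives
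$$\kappa=\sum_kc_kw_k^4,\qquad \lambda=6+9\kappa-\kappa^2+10\Big(\sum_k\gamma_kw_k^3\Big)^2+\sum_kd_kw_k^6.\tag{3}$$
Also $E\{y_i^3y_j\}=\sum_kc_kW_{ik}^3W_{jk}$ for $i\ne j$. The Cauchy inequality, applied to the pairs $(s_k,s_k^2-1)$ and $(1,s_k^3-s_kEs_k^4)$, gives
$$\gamma_k^2\le c_k+2,\qquad \gamma_k^2\le L_k.\tag{4}$$

### 2.3 The estimated gradient for two sources

Let $a=c_1$, $b=c_2$, $S=(a+b)/2$ and $D=(a-b)/2$. Define
$$\begin{aligned}
\ell_0&=\tfrac14\big[L_1b(3b-a)+L_2a(3a-b)\big],\qquad \ell_1=L_1b^2+L_2a^2,\\
Q_0&=2D^4-(S-12)(S+3)D^2+9S^2(S+2),\\
Q_1&=(S^2+9S)(S^2-3D^2)+18S^2,\\
Q(z)&=Q_0+Q_1z+S^4z^2,\qquad C=\tfrac52\gamma_1\gamma_2(b^2-a^2).
\end{aligned}$$

**Lemma 1.** *For regular sources and $0<\theta<\pi/2$, put $\tau=\cot2\theta$, $z=\tau^2/(1+\tau^2)$ and $\lambda_i=\lambda(y_i)$. Then*
$$\hat f(\theta)=\frac{(1+3z)\sin^42\theta}{8\lambda_1\lambda_2}\big(\Phi(\tau)-C\big),\qquad \Phi(\tau)=\ell_0\tau+\ell_1\tau^3+\frac{\tau Q(z)}{1+3z}.\tag{5}$$

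*Proof.* Put $p=\cos^2\theta$, $q=\sin^2\theta$, $x=\cos2\theta$ and $\sigma=\sin2\theta$, so that $z=x^2$. By Section 2.2,
$$\hat f=\frac\sigma2\left[\frac{(ap^2+bq^2)(ap-bq)}{\lambda_1}-\frac{(aq^2+bp^2)(aq-bp)}{\lambda_2}\right],\tag{6}$$
$$\lambda_1=L_1p^3+L_2q^3+pq\big[(ap-bq)^2+9(ap+bq)+18\big]-\tfrac52\gamma_1\gamma_2\sigma^3.$$
To obtain $\lambda_2$, exchange $p$ and $q$ and reverse the sign of the last term. The two numerators in (6) are $(A_0\pm A_1)/2$ and the denominators are $(B_0\pm B_1)/4$, where
$$\begin{aligned}
A_0&=SD(1+3z),\qquad A_1=x(S^2+2D^2+S^2z),\\
B_0&=\tfrac12(L_1+L_2)(1+3z)+(1-z)(D^2+9S+18+S^2z),\\
B_1&=\tfrac12(L_1-L_2)x(3+z)+(2S+9)Dx(1-z)-10\gamma_1\gamma_2\sigma^3.
\end{aligned}$$
Thus $\hat f=\sigma(A_1B_0-A_0B_1)/(8\lambda_1\lambda_2)$. Expansion gives
$$A_1B_0-A_0B_1=x(1+3z)\big[\ell_0(1-z)+\ell_1z\big]+x(1-z)Q(z)-C(1+3z)\sigma^3.$$
Since $1-z=\sigma^2$ and $x=\tau\sigma$, this is (5). □

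## 3. THE MAIN IDEA

For symmetric sources $C=0$, and (5) gives
$$\hat f(\pi/4)=0,\qquad \hat f'(\pi/4)=-\frac{\ell_0+Q_0}{4\lambda_1\lambda_2}.\tag{7}$$
When $a=b\neq0$, both $\ell_0$ and $Q_0$ are positive, as found in [1]. Otherwise their sum can be negative.

**Example 1.** Take standardized Student sources with $\nu$ and 16 degrees of freedom. As $\nu\downarrow6$, we have $a\to3$ and $L_1\to\infty$, while $b=1/2$. Hence $\ell_0\to-\infty$, and the complete mixture $\theta=\pi/4$ becomes an attractor. At $\nu=6.05$ one already has $\ell_0\approx-348$ and $Q_0\approx174$.

This trap is created by the variation of the weights $\beta_i$. If they were frozen, (1) would be a gradient ascent on a weighted sum of the $W_{ik}^4$. For general $N$, we therefore split the Jacobian into the Hessian of this sum and a term due to the weights.

One positive direction of the Hessian is not enough, since a non-symmetric perturbation can stabilize it. Instead, we bound the whole positive part of the Hessian from below, and the perturbation from above, in the Frobenius norm. Both bounds are sums over the rows of $W$. Their comparison reduces to an inequality for a single unit vector, and the dimension disappears.

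## 4. THE MAIN THEOREMS

### 4.1 Two sources

**Theorem 1.** *Let $a,b>-2$ be not both zero, and consider the condition*
$$ab\le0,\qquad\text{or}\qquad \tfrac13\le a/b\le3\ \text{ and }\ Q_0\ge0.\tag{8}$$

*a) Suppose (8) holds. For every regular pair of sources with kurtoses $a,b$, the function $\hat f$ has exactly one zero $\theta_*$ in $(0,\pi/2)$, and $\hat f'(\theta_*)<0$. If $0<\mu<1/\max|\hat f'|$, then (2) converges to a separating angle from every initial angle other than $\theta_*$ modulo $\pi/2$.*

*b) Suppose (8) fails. Then there are regular symmetric sources with kurtoses $a,b$ for which $\theta=\pi/4$ attracts (2) for all small $\mu>0$.*

*Proof.* a) From (6), $\hat f(0)=0$ and $\hat f'(0)=a^2/L_1+b^2/L_2>0$. As $\theta$ runs over $(0,\pi/2)$, $\tau$ decreases from $+\infty$ to $-\infty$. Since $\ell_1>0$, $\Phi$ takes all real values. We show that $\Phi(\tau)=C$ has a unique solution, at which $\Phi'>0$.

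*Case $ab>0$.* Condition (8) gives $\ell_0>0$, $Q_0\ge0$ and $|D|\le|S|/2$. Since $S>-2$, we have $S^2+9S\ge-14$, and so $Q_1\ge4S^2>0$. Using $\tau\,dz/d\tau=2z(1-z)$,
$$\Phi'=\ell_0+3\ell_1\tau^2+\frac{(1-3z+6z^2)Q(z)+2z(1-z)(1+3z)Q'(z)}{(1+3z)^2}.$$
This is positive for all $\tau$, because $1-3z+6z^2>0$.

*Case $ab\le0$.* Here $\Phi$ need not be monotone, so we use (4). Exchanging the sources preserves $\Phi$ and $|C|$, and $\Phi$ is odd. We may therefore assume $|a|\ge|b|$ and $C\ge0$. With $u=\tau^2$,
$$(1+u)^2Q(z)=(D^2-abu)(D^2-ab-2abu)+9(1+u)(r_0+r_1u),$$
where
$$\begin{aligned}
r_0&=\tfrac14\big[(a+2)(a^2-ab+2b^2)+(b+2)(2a^2-ab+b^2)\big],\\
r_1&=(a+2)b^2+(b+2)a^2.
\end{aligned}$$
Hence $\Phi=\tau\Pi(u)/(1+5u+4u^2)$, where
$$\Pi(u)=(\ell_0+\ell_1u)(1+5u+4u^2)+(1+u)^2Q(z)=\sum_{j=0}^3\pi_ju^j$$
has non-negative coefficients and $\pi_0>0$. If $C=0$, the only solution is $\tau=0$, and $\Phi'(0)>0$.

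If $C>0$, the solutions are the positive zeros of
$$\Psi(\tau)=\Pi(\tau^2)-C(\tau^{-1}+5\tau+4\tau^3).$$
Divide $\ell_j,r_j,\pi_j,C$ and $\Psi$ by $a^2/4$. Then (4) gives
$$\ell_0\ge3\gamma_2^2,\quad \ell_1\ge4\gamma_2^2,\quad r_0\ge\gamma_1^2+2\gamma_2^2,\quad r_1\ge4\gamma_2^2,\quad C\le10|\gamma_1\gamma_2|.$$
Consequently $\pi_1\ge9\gamma_1^2+73\gamma_2^2$, $\pi_2\ge68\gamma_2^2$ and $\pi_3\ge16\gamma_2^2$. Using $5-\tau^{-2}\le\frac{25}4\tau^2$ and then $146\tau+96\tau^5\ge236\tau^3$, we obtain
$$\begin{aligned}
\Psi'&\ge18\gamma_1^2\tau+\gamma_2^2(146\tau+272\tau^3+96\tau^5)-182.5\,|\gamma_1\gamma_2|\tau^2\\
&\ge18\gamma_1^2\tau+500\gamma_2^2\tau^3-182.5\,|\gamma_1\gamma_2|\tau^2\\
&\ge\big(2\sqrt{9000}-182.5\big)|\gamma_1\gamma_2|\tau^2>0.
\end{aligned}$$
So the solution is unique, and $\Phi'>0$ there.

In both cases, $\hat f>0$ on $(0,\theta_*)$ and $\hat f<0$ on $(\theta_*,\pi/2)$. For the stated $\mu$, the map (2) is increasing and fixes $0,\theta_*,\pi/2$. Its iterates in these two intervals therefore converge monotonically to $0$ and $\pi/2$, respectively.

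b) Given $m>1$ and $L>0$, put $\rho=L/(m-1)$. The polynomial $t^2-(m+\rho)t+\rho$ has roots $0<t_1<1<t_2$. Let $s$ be symmetric with $s^2\in\{t_1,t_2\}$ and $Es^2=1$. Then $s$ is four-valued, $Es^4=m$ and $\lambda(s)=L$. Thus $L_1,L_2>0$ can be chosen freely once $a,b$ are fixed.

If (8) fails, then $ab>0$. If $a/b\notin[1/3,3]$, one of $L_1,L_2$ has a negative coefficient in $\ell_0$, and we take it large. Otherwise $Q_0<0$, and we take both small. Either way $\ell_0+Q_0<0$, and (7) applies. □

**Remark 1.** The theorem of [1] is the diagonal $a=b\ne0$, where $Q_0=9a^2(a+2)>0$.

The inequality $Q_0\ge0$ is automatic when $a+b\le180$. Indeed, all terms of $Q_0$ are non-negative for $S\le12$. For $12<S\le90$, its discriminant in $D^2$ is at most $S^2(S^2-90S-63)<0$. In this range, the sharp threshold for the ratio of two kurtoses of the same sign is therefore 3. On the other hand, for any fixed positive ratio $a/b\ne1$, condition (8) fails once the kurtoses are large enough.

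### 4.2 Any number of sources

Let $J$ be the Jacobian of $X\mapsto\Omega(e^XW)$ at $X=0$, acting on skew-symmetric matrices. At an equilibrium, the derivative of (1) is $I+\mu J$.

**Theorem 2.** *Let $N\ge2$, and let the kurtoses be non-zero and of one sign. Assume one of the following.*

*a) The sources have zero third moments, and common fourth and sixth moments satisfying*
$$\tfrac95\le m_4\le6,\qquad m_4^2+\tfrac14\le m_6\le\tfrac52m_4^2.$$
*This includes all identically distributed symmetric log-concave sources with non-zero kurtosis.*

*b) The maxima $\bar\gamma,\bar c,\bar d$ of $|\gamma_k|,|c_k|,|d_k|$ satisfy $7\bar c+\bar d+11\bar\gamma^2\le1$.*

*Then the sources are regular, and at every non-separating equilibrium $J$ has an eigenvalue with positive real part. For small $\mu>0$, every separating matrix attracts (1), and the initial points from which (1) converges to a non-separating equilibrium form a null set.*

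The proof uses a definition and three lemmas. Throughout, the kurtoses are non-zero and of one sign, and in Lemmas 2 and 3 the sources are regular.

**Definition 1.** *For a unit vector $w$, put $p_k=w_k^2$ and $q_k=1-p_k$. With gradients taken on the sphere, let $g=\frac14\nabla|\kappa|$ and $v=\nabla\log|\beta|$. Set*
$$\Delta(w)=2|g||v|\big(|g||v|-g\cdot v\big),\qquad R(w)=\sum_k(6+3p_k)c_k^2p_k^3q_k^2.$$

Both quantities vanish on the coordinate axes.

We give skew-symmetric matrices the inner product $\langle X,Z\rangle=\sum_{i<j}X_{ij}Z_{ij}$, and write $\|\cdot\|$ for the Frobenius norm of operators on this space. Let $w_i$ be the rows of $W$, and let $g_i=g(w_i)$ and $v_i=v(w_i)$. Put
$$G_{ik}=\beta_ic_kW_{ik}^3,\qquad h_{ik}=\beta_ic_kW_{ik}^2\ge0,\qquad M=GW^T.$$
Then $\Omega=M-M^T$ and $\langle Z,\Omega\rangle=\operatorname{tr}(G^TZW)$. At an equilibrium $M$ is symmetric, and differentiation gives $J=H+\sum_iE_i$, where
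$$\langle Z,HX\rangle=3\sum_{i,k}h_{ik}(ZW)_{ik}(XW)_{ik}-\operatorname{tr}(MZ^TX),\tag{9}$$
$$\langle Z,E_iX\rangle=|\beta_i|\Big(g_i\cdot\sum_jZ_{ij}w_j\Big)\Big(v_i\cdot\sum_jX_{ij}w_j\Big).\tag{10}$$
The operator $H$ is symmetric.

**Lemma 2.** *At every equilibrium there is a positive semidefinite operator $T$ such that*
$$6\operatorname{tr}(TH)-9\|T\|^2\ge\sum_i\beta_i^2R(w_i).$$

*Proof.* We use the rank-two directions of Jin [9], who selects one at a largest entry of $W$. Here we take a weighted sum over all of them.

For a position $\alpha=(i,k)$, put $p_\alpha=W_{ik}^2$, $q_\alpha=1-p_\alpha$, $\omega_\alpha=p_\alpha h_\alpha$ and
$$X_\alpha=e_i(We_k)^T-(We_k)e_i^T,\qquad T=\sum_\alpha\omega_\alpha X_\alpha\otimes X_\alpha.$$
Then $\langle X_\alpha,Z\rangle=(ZW)_\alpha$. For $\alpha'=(j,l)$, this gives
$$\langle X_\alpha,X_{\alpha'}\rangle=\delta_{ij}\delta_{kl}-W_{il}W_{jk}.$$
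Write $\alpha\sim\alpha'$ for distinct positions in the same row or column. Since $M$ is symmetric and $MW=G$,
$$\operatorname{tr}(MX_\alpha^TX_\alpha)=\sum_l\omega_{il}+\sum_j\omega_{jk}-2\omega_{ik}=\sum_{\alpha':\,\alpha'\sim\alpha}\omega_{\alpha'}.$$
Therefore, summing over ordered pairs,
$$\operatorname{tr}(TH)-\tfrac32\|T\|^2=\sum_{\alpha,\alpha'}\omega_\alpha h_{\alpha'}\big(3-\tfrac32p_{\alpha'}\big)\langle X_\alpha,X_{\alpha'}\rangle^2-\sum_{\alpha\sim\alpha'}\omega_\alpha\omega_{\alpha'}.$$

Put $\xi_\alpha=q_\alpha h_\alpha$. The terms with $\alpha=\alpha'$ contribute $\sum p_\alpha\xi_\alpha^2(3-\frac32p_\alpha)$. The terms with different rows and different columns are non-negative.

For $\alpha\sim\alpha'$, the squared inner product is $p_\alpha p_{\alpha'}$. After symmetrization, the coefficient of $\omega_\alpha\omega_{\alpha'}$ is
$$\tfrac32(p_\alpha+p_{\alpha'}-p_\alpha p_{\alpha'})-1\ge-q_\alpha q_{\alpha'}.$$
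The $p_\alpha$ sum to one along each row and each column. Hence these terms contribute at least
$$-\sum_{\alpha\sim\alpha'}p_\alpha p_{\alpha'}\xi_\alpha\xi_{\alpha'}\ge-\sum_{\alpha\sim\alpha'}p_\alpha p_{\alpha'}\xi_\alpha^2=-2\sum_\alpha p_\alpha q_\alpha\xi_\alpha^2.$$
The total is at least $\sum p_\alpha\xi_\alpha^2(1+p_\alpha/2)$. Multiplying by 6 proves the lemma. □

**Lemma 3.** *Suppose that, at an equilibrium, no eigenvalue of $J$ has positive real part. Then every positive semidefinite $T$ satisfies*
$$\operatorname{tr}(TH)\le\|T\|\Big(\sum_i\beta_i^2\Delta(w_i)\Big)^{1/2}.$$

*Proof.* The first step is the classical Schur-form argument for nearly Hermitian matrices (cf. Kahan [10]). Let $J_s$ and $K$ be the symmetric and skew parts of $J$. In a suitable unitary basis, $J=\Lambda+U$ with $\Lambda$ diagonal and $U$ strictly upper triangular. Then
$$J_s\preceq\tfrac12(U+U^*),\qquad \tfrac12\|U+U^*\|=\tfrac12\|U-U^*\|\le\|K\|.$$
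Hence $\operatorname{tr}(TJ_s)\le\|T\|\|K\|$.

By (10), $E_i$ is an isometric copy of $|\beta_i|g_iv_i^T$, supported on the coordinates $X_{ij}$, $j\ne i$. Put $r_i=|g_i||v_i|$. The skew part of $E_i$ has squared norm $\frac12\beta_i^2(r_i^2-(g_i\cdot v_i)^2)$. The negative part $B_i\succeq0$ of its symmetric part has norm $\frac12|\beta_i|(r_i-g_i\cdot v_i)$.

The blocks with indices $i\ne j$ share only one matrix entry, the diagonal entry belonging to the coordinate $X_{ij}$. So their skew parts are orthogonal, and $B=\sum B_i$ satisfies $\|B\|^2\le2\sum\|B_i\|^2$. Since $H\preceq J_s+B$, we have $\operatorname{tr}(TH)\le\|T\|(\|K\|+\|B\|)$. Finally,
$$(\|K\|+\|B\|)^2\le\sum_i\beta_i^2\big[r_i^2-(g_i\cdot v_i)^2+(r_i-g_i\cdot v_i)^2\big]=\sum_i\beta_i^2\Delta(w_i).\qquad□$$

**Lemma 4.** *Under either hypothesis of Theorem 2, the sources are regular and $\Delta(w)<R(w)$ for every unit vector $w$ off the coordinate axes.*

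*Proof.* Put $\eta^2=|g|^2|v|^2-(g\cdot v)^2$ and $\nu=\max(0,-g\cdot v)$. From the definition of $\Delta$,
$$\Delta\le2\eta^2\ \text{ if }\nu=0,\qquad \Delta\le3\eta^2+4\nu^2\ \text{ always}.\tag{11}$$

*Hypothesis a).* Write $c,d,L$ for the common values of $c_k,d_k,L_k$, so that $L=d+6+9c-c^2$. The hypothesis reads
$$-\tfrac65\le c\le3,\qquad L\ge\tfrac14,\qquad d\le\tfrac52c^2+\tfrac{15}2.$$
Divide $g$ by $|c|$, and $\Delta$ and $R$ by $c^2$. Put $P_j=\sum p_k^j$ and $R_0=\sum p_k^3q_k^2$. Then $g=(w_k^3-P_2w_k)_k$. With $g'=(w_k^5-P_3w_k)_k$, equation (3) yields
$$\lambda v=4\zeta g-6dg',\qquad \zeta=\frac{6+c^2P_2^2+dP_3}{P_2}.$$
Expanding the inner products,
$$\lambda\,g\cdot v=\sum_{k<l}p_kp_l(p_k-p_l)^2\big[4\zeta-6d(p_k+p_l)\big].\tag{12}$$

*Step 1: a lower bound on $\lambda$.* Rewrite (3) as
$$\lambda=c^2|g|^2+LP_3+9(c+2)(P_2-P_3)+6(1-3P_2+2P_3).$$
Draw three independent indices with law $(p_k)$. The last three terms are the expectation of a variable equal to $L$, $3(c+2)$ or $6$, according as the draws take one, two or three distinct values. This proves regularity and $\lambda\ge LP_3$.

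Put $m=\min(3(c+2),6)$. Keeping only the outcomes that contain a given index $k$, we get
$$\lambda\ge Lp_k^3+9(c+2)p_k^2q_k+3mp_kq_k^2\ge Ap_k^2q_k,\qquad A=9(c+2)+2\sqrt{3mL}.\tag{13}$$

*Step 2: a bound on $\eta$.* We have $\eta^2=36d^2\Gamma/\lambda^2$, where $\Gamma$ is the Gram determinant of $g,g'$. It is also the Gram determinant of $(w_k),(w_k^3),(w_k^5)$. Order the $p_k$ decreasingly. By the Cauchy–Binet formula,
$$\begin{aligned}
\Gamma&=\sum_{k<l<n}p_kp_lp_n(p_k-p_l)^2(p_k-p_n)^2(p_l-p_n)^2\\
&\le\sum_kp_k^3\sum_{l>k}p_l\big[p_l^2(p_k-p_l)^2(q_k-p_l)\big].
\end{aligned}$$
For $p_l>0$, put $u=p_l/p_k$ and $t=p_l/q_k$, which lie in $[0,1]$. The bracket equals
$$p_k^4q_k^3(u+t)^2(1-t)(1-u)^2\le\tfrac4{27}p_k^4q_k^3(1+u)^3(1-u)^2\le\tfrac16p_k^4q_k^3.$$
Here we maximized first over $t$ and then over $u$, the latter maximum being at $u=1/5$. Thus $\Gamma\le\frac16\sum p_k^7q_k^4$, and (13) gives
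$$\eta^2\le6(d/A)^2R_0.\tag{14}$$

*Step 3: the case $d\le12$.* We claim that $\nu=0$ and $A\ge\frac32|d|$. Then (11) and (14) give $\Delta\le\frac{16}3R_0<R$.

Suppose $d<0$. The identity $P_2\,g\cdot g'-P_3|g|^2=P_2P_4-P_3^2\ge0$ gives
$$\lambda\,g\cdot v\ge|d|\big(6\,g\cdot g'-4P_3|g|^2/P_2\big)\ge0.$$
Moreover, $\frac32|d|\le\frac32(6+9c-c^2)\le9(c+2)\le A$.

Suppose $0\le d\le12$. Since $3P_2-2P_3\le1$, we have $P_2(4\zeta-6d)\ge24-2d\ge0$, and (12) gives $\nu=0$. Also $d\le L+6.24$ and $A\ge7.2+5.3\sqrt L$. For $\frac14\le L\le9$, the last expression is at least $\frac32(L+6.24)$, by concavity and a check of the endpoints. For $L>9$ it exceeds 18. This proves the claim.

*Step 4: the case $d>12$.* Now $c^2\ge\frac25d-3>\frac95$, so $1<c\le3$, $d\le30$ and $m=6$. It follows that
$$24(c^2+d)\ge33.6d-72\ge d^2,\qquad 5L-9d\ge15c(3-c)\ge0.$$
The second inequality gives $A\ge27+2\sqrt{32.4d}\ge2.9d$. Hence $\eta^2\le R_0$ by (14).

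The first inequality, with $P_3\ge P_2^2$, gives $\zeta\ge2\sqrt{6(c^2+d)}\ge d$. Since $3t-2\le t^2$ for $t\le1$, (12) implies
$$\lambda\nu\le2d\sum_{k<l}p_kp_l(p_k^2-p_l^2)^2\le2d\sum_kp_k^5q_k\le2dP_3\Big(\sum_kp_k^4q_k^2\Big)^{1/2}.$$
Using $\lambda\ge LP_3$ and $d/L\le5/9$, we get $4\nu^2\le5\sum p_k^4q_k^2$. By (11), $\Delta\le\sum(3+5p_k)p_k^3q_k^2<R$.

*Hypothesis b).* By (3), $\lambda\ge6-9\bar c-\bar c^2-\bar d>0$. Let $p_1$ be the largest $p_k$. If $|z_k|\le|w_k|^j$ for all $k$, then the projection of $z$ on $w^\perp$ has norm at most $p_1^{j/2}q_1^{1/2}+q_1^{j/2}$. This is at most $\sqrt{q_1}$ for $j=3,5$, and at most $\frac54\sqrt{q_1}$ for $j=2$. Differentiating (3),
$$|\nabla\lambda|\le\big(36\bar c+8\bar c^2+6\bar d+75\bar\gamma^2\big)\sqrt{q_1}\le1.2\,\lambda\sqrt{q_1}.$$
The last inequality holds because $\bar c\le1/7$, so that
$$46.8\bar c+9.2\bar c^2+7.2\bar d+75\bar\gamma^2\le7.2(7\bar c+\bar d+11\bar\gamma^2)\le7.2.$$

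Since $v=4g/|\kappa|-\nabla\lambda/\lambda$, we have $\eta^2+\nu^2\le1.44\,q_1|g|^2$. The kurtoses have one sign, so
$$|g|^2=\sum c_k^2p_k^3-\kappa^2\le\sum c_k^2p_k^3q_k.$$
As $q_1\le q_k$, (11) gives $\Delta\le5.76\sum c_k^2p_k^3q_k^2<R$. □

*Proof of Theorem 2.* Consider an equilibrium where no eigenvalue of $J$ has positive real part. Lemmas 2 and 3, with the inequality $6xy-9x^2\le y^2$, give
$$\sum_i\beta_i^2R(w_i)\le\sum_i\beta_i^2\Delta(w_i).$$
All $\beta_i$ are non-zero. By Lemma 4, every row lies on an axis, so $W$ is a signed permutation.

Conversely, at a signed permutation all $g_i$ vanish, as does the first term of (9), and $M$ is positive diagonal. So $J$ is negative definite, and the point attracts for small $\mu$.

For small $\mu$, the derivative of (1) is invertible everywhere, by compactness. For a $C^1$ map with this property, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set [11, Theorem 2]. This applies to all non-separating equilibria.

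It remains to check that a symmetric log-concave law satisfies a). For such a law, $t\mapsto E|s|^t/\Gamma(t+1)$ is log-concave [12], where $\Gamma$ is Euler's function. The triples $t=0,2,4$ and $t=2,4,6$ give $m_4\le6$ and $m_6\le\frac52m_4^2$.

By Khinchine's theorem on unimodal laws [13, Section V.9], $s$ has the law of $UZ$, with $U$ uniform on $[-1,1]$ and independent of $Z$. Thus $EZ^{2j}=(2j+1)Es^{2j}$. The Cauchy inequality for $Z$ gives $5m_4\ge9$ and $21m_6\ge25m_4^2$. Hence $m_6-m_4^2\ge\frac4{21}m_4^2>\frac14$. □

**Remark 2.** Part a) covers uniform, logistic and Laplace sources. Part b) allows skewed sources and arbitrary ratios between the kurtoses.

Part b) also removes the trap of Example 1. Replace the whitened observations $\mathbf x$ by $\sqrt\rho\,\mathbf x+\sqrt{1-\rho}\,\mathbf n$, with $\mathbf n$ independent standard Gaussian noise. The mixing matrix is unchanged, while $\bar c,\bar d,\bar\gamma^2$ are multiplied by $\rho^2,\rho^3,\rho^3$. For any sources with non-zero kurtoses of one sign, b) then holds once $\rho$ is below a threshold depending only on $\bar\gamma,\bar c,\bar d$. This includes binary sources.

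**Remark 3.** A common sign alone is insufficient for every $N$. Take a pair from Theorem 1b, add regular sources with kurtoses of the same sign, and let $W$ rotate only that pair, by $\pi/4$. Then $M$ is block diagonal and positive definite. The terms (10) and the first term of (9) involve only $X_{12}$. So $J$ is the direct sum of $-\hat f'(\pi/4)<0$ and a negative definite operator, and $W$ is a spurious attractor for small $\mu$.

## 5. CONCLUSION

For two regular sources, condition (8) describes exactly the kurtoses that guarantee the absence of spurious attractors in the algorithm of [1]. Under it, small steps lead to separation from every initial angle but one per period. For any number of sources with non-zero kurtoses of one sign, all non-separating equilibria are unstable under either moment condition of Theorem 2.

Two questions remain for $N\ge3$. We have not excluded non-convergent trajectories, and we do not know whether every regular identically distributed family with non-zero kurtosis is free of spurious attractors.
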